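# Three Dimensions Suffice for Transfer Learning on Heterogeneous Search Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical Gaussian process (GP) priors for Bayesian optimization (BO) can be pre-trained on some search spaces and then used on others of different dimension. The existing theory assumes that a hierarchical GP also generates the functions on the unseen space. We derive this from a symmetry of the task population that we call *coherence*: reordering inputs, or freezing some of them, gives a task from the same population. If a coherent population agrees with a hierarchical Matérn GP of smoothness $\nu>2$ on three-dimensional search spaces, then it agrees with that model in every dimension. Nothing else is assumed about the higher-dimensional functions. Two dimensions never suffice. As a consequence, finitely many noisy evaluations of three-dimensional functions can certify a pre-trained prior for near Bayes-optimal BO on a finite candidate set in an unseen dimension.

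## 1 Introduction

Tuning a learning algorithm, a robot controller or a chemical reaction means optimizing a function that is expensive to evaluate. Bayesian optimization (BO) does this by placing a prior on the function, usually a Gaussian process (GP). When earlier tasks share the search space of the new one, the prior can be estimated from them, with regret guarantees (Wang et al., 2018; 2024).

Earlier tasks often have different inputs. Fan et al. (2023) therefore proposed MPHD, which learns distributions of GP parameters from search spaces of various dimensions and assembles from them a hierarchical GP for a new search space. Their consistency analysis takes for granted that the functions on every search space come from such a model. This leaves a basic question open: *why should a model that fits the training spaces be right in a dimension where there are no data?* A function of twenty inputs has interactions of every order up to twenty, while a function of three inputs displays none beyond the third.

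We show that a simple symmetry determines the unseen interactions. Call a population of tasks *coherent* if reordering inputs, or freezing some at arbitrary values, gives a task from the same population. This does not imply Gaussianity, and in general no finite dimension determines a coherent population. For the standard hierarchical Matérn model, however, dimension three determines everything.

The paper has three **contributions**. (1) We prove that a coherent population that agrees with a hierarchical Matérn GP in dimension three agrees with it in all dimensions. The result covers bounded domains, random mean and variance, arbitrary context-dependent length-scale priors, and the usual smoothness $\nu=5/2$. (2) We prove that three is the exact threshold for every such model. (3) We deduce a finite-data certificate for BO in an unseen dimension.

**Related work.** Fan et al. (2022; 2023) and Deshwal et al. (2024) developed GP methods for heterogeneous search spaces. Generalization across input sizes is studied more broadly by Levin & Chandrasekaran (2026) and Tahmasebi & Weber (2026). The transfer bound of the latter assumes that the larger target is a lift of the smaller one within the model. Here, membership in the model is the conclusion.

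The closest mathematical results concern exchangeable *sequences*. Newman (2026a) showed that four jointly Gaussian coordinates make such a sequence Gaussian, and Zheng & Zhou (2026) reduced four to two. Newman (2026b) showed that spherical symmetry of three coordinates, but not of two, implies spherical symmetry of all. Through Bochner's theorem, this determines the *covariance* of a stationary coherent field on unbounded domains. Our Lemma 5 is a bounded-interval version of that theorem and begins with the same isometry. Theorem 3(a) realizes the non-uniqueness of his Proposition 1.20 in our setting.

Our main new step is to pass from covariances to the *whole law* of a field that is not assumed to be Gaussian or rotation invariant. Coherence resembles the cube exchangeability of Aldous (1985), which is weak enough that Austin (2008) found an obstruction to any simple representation theorem. We use the second-order Poincaré inequality of Chatterjee (2009) and the semigroup approach to exchangeability of Ressel (1985). The role of four-cycles recalls quasirandom graphs (Chung et al., 1989).

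## 2 Coherent populations on heterogeneous domains

### 2.1 Problem formulation

Let $I=[-1,1]$ and let $\mathcal S$ be a finite set of *contexts*, such as "learning rate" or "momentum". A *search space* is a list $s\in\mathcal S^d$, with domain $I^d$. A *population* $P$ assigns to each search space the law $P_s$ of a random function on its domain. Laws are identified with their finite-dimensional distributions, so no path regularity is assumed.

A *slice* of $f$ is obtained by choosing distinct coordinates $j_1,\dots,j_k$, in any order, and freezing the others at fixed values. The population is **coherent** if, for $f\sim P_s$, every such slice has law $P_{(s_{j_1},\dots,s_{j_k})}$. It is *coherent up to dimension $D$* if it is defined for $d\le D$ and has this property there.

Fix $\nu\in(2,\infty)$. As a function of squared distance, the Matérn correlation is
$$\kappa(q)=\frac{2^{1-\nu}}{\Gamma(\nu)}q^{\nu/2}K_\nu(\sqrt q)=\int_0^\infty e^{-uq}\rho(du),$$
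where the probability measure $\rho$ has a positive density. A **model** $Q$ draws a mean and amplitude $(m,\sigma)$ from a law $\Lambda$ on $\mathbb R\times(0,\infty)$. Independently, it draws independent length-scales $\ell_j\sim G_{s_j}$ on $(0,\infty)$. It then draws
$$f\sim\mathcal{GP}\Big(m,\ \sigma^2\kappa\big(\textstyle\sum_j(x_j-x_j')^2/\ell_j^2\big)\Big).$$
We require $\mathbb Ee^{c\sigma^2}<\infty$ for some $c>0$. The laws $G_s$ are arbitrary. Every model is coherent.

**Example.** A normal prior on $m$, with Gamma priors on $\sigma^2$ and the $\ell_j$, gives the hierarchical GP of MPHD with contexts that describe individual inputs. Many other populations are coherent, including pointwise transformations of GPs, products and maxima of independent coherent fields, and random cosines. Freezing an input may change a function drastically. Coherence only asks that its *law* not depend on the frozen value.

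### 2.2 Our method

We realize the population as one field with infinitely many coordinates and study a given search space by perturbing the coordinates it does not use. There are three steps.

1. A moment problem shows that the law of an increment $f(x)-f(y)$ depends only on a weighted distance.
2. The mean squared slope over unused coordinates is the same at every point. We show that this forces the Hessian in $D$ unused coordinates to have operator norm $o(D)$.
3. Small random changes of many unused coordinates then obey a central limit theorem. They also preserve the law of the function, so that law is already a Gaussian mixture. Step 1 identifies the mixture.

## 3 Validating transfer across dimensions

### 3.1 Theoretical analyses

**Background.** On a bounded domain of dimension at most three, a Matérn path determines the combinations $\sigma^{1/\nu}/\ell_j$ (Anderes, 2010), but not $\sigma$ and $\ell_j$ separately (Zhang, 2004). We therefore cannot start by conditioning on the GP parameters. They have to be constructed in the proof.

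**Our results.** The key is the following lemma, which extracts a four-dimensional identity from three-dimensional information. It is a probabilistic analogue of the classical fact that a smooth solution of $|\nabla F|=1$ on all of Euclidean space is affine. Write $I^\infty=\bigcup_dI^d$, padding with zeros. Subscripts on $h$ denote partial derivatives, taken at the origin unless a point is given.

**Lemma 1.** *Let $h$ be a random field on $I^\infty$, coherent with a single context and $C^2$ on every $I^d$. Suppose its three-dimensional slices are mixtures of stationary GPs whose kernels are even in each coordinate. Suppose its first and second derivatives are uniformly bounded in each $L^p$, $p<\infty$, and that $\|h_{11}\|_p=o(p)$. Put $c_n=\mathbb E[h_{12}h_{23}\cdots h_{n1}]$. Then $c_4=0$.*

*Proof.* The moment bounds make the derivatives continuous in every $L^p$. In each Gaussian component, evenness gives $\operatorname{Cov}(h_k(x),h_l(y))=0$ when $k\ne l$ and $x_k=y_k$. Hence:

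(i) For fixed $x$, the variables $h_k(x)$ are pairwise orthogonal.

(ii) If $x,y$ differ only in coordinate $i$, the variables $h_k(x)^2-h_k(y)^2$, $k\neq i$, are pairwise orthogonal. Indeed, any two of them belong to a three-dimensional slice, where they are conditionally independent and centered.

Fix $n\ge3$ and $k=n+1$. Let $\Delta_iF(x)=F(x+\epsilon e_i)-F(x)$, and put
$$A_{ij}=\epsilon^{-2}\Delta_i\Delta_jh,\qquad \Phi=A_{12}A_{23}\cdots A_{n1}.$$
At $x=a(e_{n+1}+\dots+e_{n+N})$, coherence gives $\mathbb E[h_l(x)\Phi(x)]=\mathbb E[h_k(ae_k)\Phi(ae_k)]$ for each $n<l\le n+N$. By (i) and Bessel's inequality this number is $O(N^{-1/2})$, so it is zero. Differentiating at $a=0$ gives
$$\mathbb E[h_{kk}\Phi]=-\epsilon^{-2}\sum_{ij}\mathbb E[Z_{ij}\,h_k\,\Delta_i\Delta_jh_k].\tag{1}$$
The sum is over the $n$ edges of the cycle, and $Z_{ij}$ is the product of the other $n-1$ factors of $\Phi(0)$.

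With $\alpha=\Delta_ih_k$, $\beta=\Delta_jh_k$ and $\delta=\Delta_i\Delta_jh_k$, we have
$$\Delta_i\Delta_j(h_k^2)=2h_k\delta+2\alpha\beta+2(\alpha+\beta)\delta+\delta^2 .$$
The inner product of the left side with $Z_{ij}$ is the same for every $k>n$, so it vanishes by (ii) and Bessel's inequality. As $\epsilon\to0$, we have $\alpha/\epsilon\to h_{ik}$, $\beta/\epsilon\to h_{kj}$, $\delta/\epsilon\to0$ and $A_{ij}\to h_{ij}$ in every $L^p$. Thus (1) becomes
$$\mathbb E[h_{kk}\,h_{12}\cdots h_{n1}]=n\,c_{n+1}.\tag{2}$$

Let $H=(h_{ij}/N)_{i,j\le N}$ and $Y=h_{N+1,N+1}$. As $N\to\infty$, terms with repeated indices are negligible. Therefore $\mathbb E\operatorname{tr}H^n\to c_n$ and, by (2), $\mathbb E[Y\operatorname{tr}H^n]\to nc_{n+1}$. Also $\|\operatorname{tr}H^2\|_2\le C$. For even $p$, Hölder's inequality over the eigenvalues and the probability space gives
$$\big|\mathbb E[Y\operatorname{tr}H^{p+1}]\big|\le\big(\mathbb E[|Y|^p\operatorname{tr}H^2]\big)^{1/p}\big(\mathbb E\operatorname{tr}H^{p+2}\big)^{1-1/p}.$$
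Hence $c_{p+2}^{1/p}\le C^{1/p}\|h_{11}\|_{2p}/(p+1)\to0$. Another application of Hölder's inequality gives $0\le c_4\le C^{1-2/p}c_{p+2}^{2/p}$. Let $p\to\infty$. □

The main theorem has two **assumptions**:

(1) The population $P$ is coherent.

(2) For some model $Q$, we have $P_s=Q_s$ for all $s\in\mathcal S^3$.

**Theorem 2.** *Under assumptions (1)–(2), $P_s=Q_s$ for every search space $s$ of every dimension.*

**Theorem 3.** *Let $Q$ be any model.*

*(a) Some coherent population agrees with $Q$ in dimensions one and two, but not in dimension three.*

*(b) For every $D\ge2$, some population coherent up to dimension $D$ agrees with $Q$ below dimension $D$, but not in dimension $D$.*

Theorem 2 is proved in §C and Theorem 3 in §3.2. Part (b) shows that it is essential that the test function be a slice of larger tasks, although no data on those tasks are needed.

**Remark.** *Coherence alone gives no finite threshold. Consider the centered GPs with kernels $\int\prod_j\big(pe^{-x_j^2}+(1-p)e^{-2x_j^2}\big)\,\pi(dp)$. Take two laws $\pi$ on $[0,1]$ that share their first $k$ moments but not the next. The resulting coherent populations agree up to dimension $k$ and differ in dimension $k+1$.*

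### 3.2 Counterexamples

*Proof of Theorem 3(a).* Let $n_u$ be the $\mathcal N(0,2u)$ density, whose Fourier transform is $e^{-ua^2}$. On $L^2(\rho)$, let $A$ be the integral operator with kernel $\operatorname{sign}(u'-u)$ on $[1,2]^2$ and zero elsewhere. It is antisymmetric, so $e^{A/4}$ is orthogonal. By the exponential series, $e^{A/4}-\mathrm{Id}$ has a kernel $B$ supported on $[1,2]^2$, where $|B(u,u')-\frac14\operatorname{sign}(u'-u)|\le\frac1{16}$. Put
$$\eta_u=n_u+\int B(u,u')\,n_{u'}\,\rho(du').$$
Terms with $u'>u$ are nonnegative. For $1\le u'\le u\le2$ we have $n_{u'}\le\sqrt2n_u$, and $5\sqrt2/16<1$. Thus $\eta_u>0$.

Let $b_u=\int\eta_u$ and $\varphi_u=\hat\eta_u/b_u$. Define the positive definite function
$$K(x)=\int b_u^2\prod_j\varphi_u(x_j)\,\rho(du).$$
Orthogonality gives $K(a,a')=\kappa(a^2+a'^2)$. Replacing $\kappa(|x|^2)$ by $K(x)$ in the model therefore gives a coherent population $P$ that agrees with $Q$ up to dimension two.

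Suppose they agree in dimension three, and hence everywhere by Theorem 2. Under both laws, the same measurable map recovers $\sigma$ and the $\ell_j$ from the infinite field, through the labels and their directing measure (§C.1). Comparing conditional variances of increments gives $K(x)=\kappa(|x|^2)$ near the origin of $\mathbb R^3$. By Lemma 5 in §B, almost every $\varphi_u(\sqrt w)$ is then a single exponential for small $w$. But for $1<u<2$ it is proportional to the Laplace transform of $\delta_u+B(u,\cdot)\rho$, which is not a point mass. This is a contradiction. □

*Proof of Theorem 3(b).* The function $\beta(a)=(1-\cos a)^2/a^2$ vanishes at zero and has a bounded, compactly supported Fourier transform. The Matérn spectral density is positive and continuous. So $\kappa(|x|^2)+\epsilon\prod_{j\le D}\beta(x_j)$ is positive definite on $\mathbb R^D$ for small $\epsilon>0$. Using it in the model changes no proper slice, but it lowers $\mathbb E(f(x)-f(0))^2$ for almost every $x$. □

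## 4 Transfer for Bayesian optimization

Under assumptions (1)–(2), every BO algorithm behaves identically under $P$ and $Q$, on every search space. Bayesian regret bounds for the model therefore hold for the population. We now allow approximate fit, finite noisy data, and coherence up to a finite dimension only.

Fix a test space $s\in\mathcal S^d$ and a finite candidate set $\mathcal X\subset I^d$ with at least two points. A *policy* $\pi$ makes $T$ adaptive queries in $\mathcal X$, observed with independent $\mathcal N(0,\varsigma^2)$ noise, $\varsigma>0$. It then recommends $\hat x\in\mathcal X$. Its normalized simple regret, with $0/0=0$, is
$$\mathrm{Reg}_P(\pi)=\mathbb E_{f\sim P_s}\,\frac{\max_{\mathcal X}f-f(\hat x)}{\max_{\mathcal X}f-\min_{\mathcal X}f}.$$

Let $Q^\alpha$ be models indexed by a compact metric space, with $\Lambda$ and the $G_s$ weakly continuous in $\alpha$. For a finite grid $\mathcal G\subset I$, consider the joint distribution function of the noisy values on $\mathcal G^3$. Let $d_{\mathcal G}(P,Q)$ be the supremum distance between these distribution functions, maximized over the search spaces in $\mathcal S^3$.

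**Theorem 4.** *For every $\eta>0$ there are $D$, a finite grid $\mathcal G$ and $\epsilon>0$ with the following property. For every population $P$ coherent up to dimension $D$ and every $\alpha$ with $d_{\mathcal G}(P,Q^\alpha)\le\epsilon$,*
$$\sup_\pi\big|\mathrm{Reg}_P(\pi)-\mathrm{Reg}_{Q^\alpha}(\pi)\big|\le\eta .$$
*In particular, an optimal policy for $Q^\alpha$ is within $2\eta$ of Bayes-optimal for $P$.*

*Proof.* Let the grids $\mathcal G_n$ increase to a dense set $\mathcal G_\infty$ containing all coordinates of points of $\mathcal X$. If the claim fails, there are counterexamples $(P^n,\alpha_n)$ with $D=n$, grid $\mathcal G_n$ and $\epsilon=1/n$. We may assume $\alpha_n\to\alpha$.

Dividing characteristic functions by that of the noise shows that the finite-dimensional laws of $P^n$ on $\mathcal G_\infty^3$ converge to those of $Q^\alpha$. By coherence, single function values are tight in every dimension. Along a subsequence, all finite-dimensional laws on all $\mathcal G_\infty^k$ therefore converge, for all lists of contexts.

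The limit is coherent on $\mathcal G_\infty$ and agrees with $Q^\alpha$ on lines. Changing one coordinate at a time shows that it is uniformly continuous in probability in each dimension. It thus extends to a coherent population on $I$, which equals $Q^\alpha$ by Theorem 2.

Hence $P^n_s$ and $Q^{\alpha_n}_s$, restricted to $\mathcal X$, both converge weakly to $Q^\alpha_s$. For either sequence, couple the functions so that $f_n\to f$ almost surely. Given $f_n$ and $f$, the transcripts of any policy have Kullback–Leibler divergence at most $T\|f_n-f\|_\infty^2/(2\varsigma^2)$. The loss converges uniformly in $\hat x$, since $f$ is almost surely nonconstant. By Pinsker's inequality, both regrets converge to $\mathrm{Reg}_{Q^\alpha}$ uniformly in $\pi$, a contradiction. □

**A certificate from training data.** Evaluate $N\ge C\epsilon^{-2}\big(|\mathcal G|^3+\log(|\mathcal S|^3/\delta)\big)$ independent functions on $\mathcal G^3$ for each three-dimensional search space. By the Vapnik–Chervonenkis inequality for orthants, all empirical distribution functions are accurate to $\epsilon/2$ with probability at least $1-\delta$. Accept a pre-trained $\hat\alpha$ if its distribution functions are within $\epsilon/2$ of the empirical ones. On that event, every accepted prior satisfies Theorem 4, whatever $P$ is. If the model is correct in dimension three and $\hat\alpha$ is consistent, the acceptance probability tends to one.

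## 5 Discussions and conclusions

For coherent populations, the validity of a hierarchical Matérn prior in every dimension is decided in dimension three, and cannot be decided in dimension two. Any failure of the model, however high the order of the interactions involved, must leave a trace on three-dimensional search spaces.

### Limitations and future work

Theorem 4 is proved by compactness and gives no explicit values for $D$, $\mathcal G$ or $\epsilon$. Finding rates is the main open problem. The proof needs $2<\nu<\infty$, and it covers discrete inputs only as restrictions of continuous ones. Coherence remains an assumption that three-dimensional data cannot verify. It excludes length-scale priors that depend on the number of inputs, which the neural variant of MPHD allows.

## A Table of notations

| Notation | Description |
|---|---|
| $\lambda_j=(s_j,r_j)$ | label of coordinate $j$; under $Q$, $r_j=\sigma^{1/\nu}/\ell_j$ |
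| $\Xi$ | de Finetti directing measure of $\lambda=(\lambda_j)_{j\ge1}$ |
| $\Xi_\sigma$ | law of a label under $Q$, given $\sigma$ |
| $q(x,y)$ | $\sum_jr_j^2(x_j-y_j)^2$ |
| $\gamma_\sigma(q)$ | $\sigma^2\big(1-\kappa(q\sigma^{-2/\nu})\big)$ |

## B A local three-moment lemma

**Lemma 5.** *Let $\varphi(a)$, $0\le a\le c$, be a real process with $\varphi(0)=1$, such that each finite matrix $[\varphi(|a_i-a_j|)]$ is almost surely positive semidefinite. Suppose that, for a probability measure $\mu$ on $[0,\infty)$,*
$$\mathbb E[\varphi(a_1)\varphi(a_2)\varphi(a_3)]=\int e^{-u(a_1^2+a_2^2+a_3^2)}\mu(du).$$
*Then there is a finite random variable $S\ge0$ such that $\varphi(a)=e^{-Sa^2}$ almost surely, for each $a$.*

*Proof.* The functions $u\mapsto e^{-ua^2}$ span a dense subspace of $L^2(\mu)$, by uniqueness of Laplace transforms. Sending them to $\varphi(a)$ defines a linear isometry $U$. Since $|\varphi|\le1$, the hypothesis extends by continuity to
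$$\mathbb E[(Ug)^2\varphi(a)]=\int g(u)^2e^{-ua^2}\mu(du).\tag{3}$$
Take a jointly measurable version of $\Psi(y)=U\mathbf 1_{[0,y]}$, and note that $\mathbb E\Psi(y)^2\le1$. By linearity,
$$\varphi(a)=a^2\int_0^\infty e^{-ya^2}\Psi(y)\,dy\qquad(a>0).\tag{4}$$
We use this version of $\varphi$, which is continuous on $(0,c]$. It remains to show that $\Psi$ is a step function.

Fix $y$. Positive semidefiniteness gives, for small $\epsilon$,
$$D_k(\epsilon)=\epsilon^{-2k}\sum_{|j|\le k}(-1)^j\binom{2k}{k+j}\varphi(|j|\epsilon)\ge0 .$$
For the characteristic function of a symmetric law $\eta$, this expression equals $\int\epsilon^{-2k}(2-2\cos\epsilon\omega)^kd\eta\le\int\omega^{2k}d\eta$. Applying this to Gaussian laws in (3) gives
$$\mathbb E[\Psi(y)^2D_k(\epsilon)]\le y^k(2k)!/k!.\tag{5}$$

We now work almost surely on $\{\Psi(y)\ne0\}$. The function $\theta=(2-2\varphi)^{1/2}$ is subadditive, and (5) with $k=1$ gives $\sum_j\theta(2^{-j}c)<\infty$. Binary expansions then show that $\varphi$ is continuous at zero. By Krein's theorem, a continuous positive definite function on an interval extends to the line. So $\varphi(a)=\int\cos(a\omega)\,d\eta$ on $[0,c)$ for some probability measure $\eta$.

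By Fatou's lemma, $\int\omega^{2k}d\eta\le m_k:=\liminf_jD_k(1/j)$, and (5) holds with $m_k$ in place of $D_k$. Summing over $k$ shows that $m_k/(2k)!=O(y'^k/k!)$ for every $y'>y$. Therefore $F(w)=\int\cos(\sqrt w\,\omega)\,d\eta$ is entire, of exponential type at most $y$. By (4) and analytic continuation,
$$\frac{1-F(w)}w=\int_0^\infty e^{-xw}(1-\Psi(x))\,dx\qquad(\operatorname{Re}w>0).$$
The left side is also entire of type at most $y$. The Paley–Wiener theorem on the line $\operatorname{Re}w=1$ gives $\Psi=1$ almost everywhere on $(y,\infty)$.

By Fubini's theorem, almost surely this implication holds for almost every $y$. Hence $\Psi=\mathbf 1_{(S,\infty)}$ almost everywhere, for some $S\in[0,\infty]$, and (4) gives $\varphi(a)=e^{-Sa^2}$. Finally $S<\infty$, because $\mathbb E\varphi(a)\to1$ as $a\to0$. □

## C Proof of Theorem 2

Under $Q$, given its parameters, $f(x)-f(y)\sim\mathcal N\big(0,2\gamma_\sigma(q(x,y))\big)$. We use two properties of $\gamma$. First, it is a Bernstein function of $q$, so $e^{-t^2\gamma_\sigma(q)}$ is completely monotone in $q$. Second, for $q>0$ it is strictly increasing in $\sigma$. Indeed, it equals $q\sigma^{2-2/\nu}(1-\kappa(u))/u$ at $u=q\sigma^{-2/\nu}$, and $1-\kappa$ is concave.

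### C.1 One field for all search spaces

Draw $s_1,s_2,\dots$ independently and uniformly from $\mathcal S$. Given these, coherence and Kolmogorov's extension theorem provide a field $f$ on $I^\infty$ whose restriction to $I^d$ has law $P_{(s_1,\dots,s_d)}$. It suffices to show that $(s,f)$ has the same law as under $Q$.

By Anderes (2010, Theorem 1), normalized quadratic variations of a Matérn path on $I$ converge almost surely to a known positive multiple of $\sigma^2\ell^{-2\nu}$. So a measurable function of the path returns $\sigma^{1/\nu}/\ell$. Apply it to the $j$th axis to define $r_j$, and let $\lambda_j=(s_j,r_j)$.

Two parallel lines that differ in one coordinate lie in a two-dimensional slice. By chaining, each line in direction $j$ almost surely returns the same $r_j$. The pair $(f,\lambda)$ is invariant in law under finite permutations, so the labels are i.i.d. given a directing measure $\Xi$. Under $Q$ we have $\Xi=\Xi_\sigma$, and $\sigma\mapsto\Xi_\sigma$ is injective. We record three facts.

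**(A)** *A slice of dimension at most three, together with the labels of its free coordinates, has the same law as under $Q$.* This holds because those $r_j$ are functions of the slice.

**(B)** *The field has a version that is $C^2$ on each $I^d$.*

At each point, (A) defines derivatives $\partial f$ of order $k\le2$ as limits in probability. Fix $0<\alpha<\min(1,\nu-2)$. If $x,y$ differ in one coordinate, $\partial f(x)-\partial f(y)$ belongs to a three-dimensional slice. When the labels of that slice satisfy $r_j\le M$, its conditional standard deviation under $Q$ is at most $C_M\sigma^{1-(k+\alpha)/\nu}|x-y|^\alpha$.

Changing one coordinate at a time gives Hölder bounds in every $L^p$ on the event $\{r_1,\dots,r_d\le M\}$. Kolmogorov's criterion supplies continuous versions of all the $\partial f$. The fundamental theorem of calculus links them on rational axis-parallel segments, and hence on all such segments.

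**(C)** *For almost every $\lambda$ and all disjoint finite sets $A,J$, the conditional law of $(f(x+z))_{x\in I^A}$ does not depend on $z\in I^J$.*

Freezing coordinates does not change the joint law of the remaining field, its labels and $\Xi$. Let $\Phi(z)$ be a bounded function of the slice at $z$ and of finitely many labels outside $J$, and let the $g_j$ be bounded. Freeze $N-1$ further disjoint copies of $J$ at $z$. By exchangeability, the product $\prod_{j\in J}g_j(\lambda_j)$ can then be replaced, inside the expectation, by its average over the $N$ copies. The law of large numbers gives
$$\mathbb E\Big[\Phi(z)\prod_{j\in J}g_j(\lambda_j)\Big]=\mathbb E\Big[\Phi(0)\prod_{j\in J}\Xi(g_j)\Big].$$
This proves (C) for rational $z$, and (B) extends it to all $z$. In particular, frozen values may depend on the labels.

### C.2 The law of an increment

**Lemma 6.** *Given $\lambda$, the law of $f(x)-f(y)$ depends on $x,y$ only through $q(x,y)$. Let $W_q$ have this conditional law. For all $t$, all $q\ge 0$ and all bounded measurable $g,g'$,*
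$$\mathbb E\big[e^{\mathrm itW_q}\,\Xi(g)\,\Xi(g')\big]=\mathbb E_\Lambda\big[e^{-t^2\gamma_\sigma(q)}\,\Xi_\sigma(g)\,\Xi_\sigma(g')\big].\tag{6}$$
*Moreover, $\bar\gamma(q)=\frac12\mathbb E[W_q^2\mid\lambda]$ is almost surely nondecreasing and bounded.*

Every $q\ge0$ occurs as some $q(x,y)$, since $\sum_jr_j^2=\infty$.

*Proof.* Fix $t$. A *probe* is a triple $p=(g,u,v)$ of measurable functions of a label, with values in $[0,1]$, $I$ and $I$. Put $p^*=(g,v,u)$ and
$$K(p_1,\dots,p_n)=\mathbb E\Big[e^{\mathrm it(f(x)-f(y))}\prod_{j\le n}g_j(\lambda_j)\Big],\qquad x_j=u_j(\lambda_j),\quad y_j=v_j(\lambda_j).$$
This is a bounded function on the abelian semigroup of finite multisets of probes, with involution $*$.

*Representation.* Given multisets $A_1,\dots,A_n$, place $N$ copies of each on disjoint blocks of coordinates. For a block $b$, let $x^b$ take the $u$-values on $b$ and the $v$-values on the other blocks. Set $Y_b=e^{\mathrm itf(x^b)}\prod_{j\in b}g_j(\lambda_j)$.

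If distinct blocks $b,b'$ carry $A_k$ and $A_l$, then (C) gives $\mathbb E[Y_b\overline{Y_{b'}}]=K(A_k+A_l^*)$. Give each block carrying $A_k$ the coefficient $c_k/N$, expand the squared $L^2$ norm of the resulting sum, and let $N\to\infty$. This shows that $\sum_{k,l}c_k\bar c_lK(A_k+A_l^*)\ge0$.

A bounded positive definite function on such a semigroup is a Radon mixture of bounded semicharacters (Berg et al., 1984, Theorem 4.2.8). Thus there are random variables $\chi(p)$ in the closed unit disc with
$$\chi(p^*)=\overline{\chi(p)},\qquad K(p_1,\dots,p_n)=\mathbb E\prod_j\chi(p_j).$$

Now add a coordinate $j_0$ shared by all blocks. Replace $Y_b$ by $g(\lambda_{j_0})^{1/2}\sum_i\alpha_iY_b^{(i)}$, where $Y_b^{(i)}$ has that coordinate set to $u_i(\lambda_{j_0})$. The same computation gives
$$\mathbb E\Big[|\Pi(\chi)|^2\sum_{i,j}\alpha_i\bar\alpha_j\,\chi(g,u_i,u_j)\Big]\ge0$$
for every polynomial $\Pi$. By Stone–Weierstrass, the matrix $[\chi(g,u_i,u_j)]$ is almost surely positive semidefinite.

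*Comparison with the model.* Choose $S^\circ\ge0$ with $\mathbb E[e^{-S^\circ q}\mid\sigma]=e^{-t^2\gamma_\sigma(q)}$, and put
$$\chi^\circ(g,u,v)=\int g\,e^{-S^\circ r^2(u-v)^2}d\Xi_\sigma .$$
By (A), $\chi$ and $\chi^\circ$ have the same mixed moments up to order three. So $\chi^\circ(p)\mapsto\chi(p)$ extends to a linear $L^2$ isometry. In particular, $\chi$ is real, is additive in $g$, and depends on $u,v$ only through $|u-v|$ on $\{g>0\}$.

The variables $\chi(g,0,0)$ have the same mixed moments of all orders as the $\Xi(g)$. Hence $\chi(g,0,0)=\Xi'(g)$ for a random measure $\Xi'$ distributed as $\Xi$.

Suppose $g$ vanishes on $\{r<c\}$. For $0\le a\le2c$, set $\varphi_g(a)=\chi(g,-1+a/r,-1)$. Unless $\varphi_g$ vanishes identically, Lemma 5 applies to $\varphi_g/\varphi_g(0)$ under the probability weighted by $\varphi_g(0)^3$. Thus
$$\varphi_g(a)=\Xi'(g)\,e^{-S_ga^2}.$$
For two such functions $g\le g'$, we have $\varphi_{g'}=\varphi_g+\varphi_{g'-g}$. Linear independence of exponentials gives $S_g=S_{g'}$ on $\{\Xi'(g)>0\}$. Taking $g'=\mathbf 1_{\{r\ge c\}}$ with $c\downarrow0$ yields a single $S$ that works for all $g$. Consequently,
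$$\chi(g,u,v)=\int g\,e^{-Sr^2(u-v)^2}d\Xi'\tag{7}$$
whenever $r|u-v|$ is constant on $\{g>0\}$. For a general probe, move $u$ toward $v$ so that $r|u-v|$ takes finitely many values. Additivity gives (7) for the modified probe, and the isometry lets us pass to the limit.

*Conclusion.* Insert (7) into the representation of $K$, with constant $u_j,v_j$ and arbitrary $g_j$ and $n$. This gives
$$\mathbb E[e^{\mathrm it(f(x)-f(y))}\mid\lambda]=L_t(\Xi,q(x,y)),\qquad L_t(\xi,q)=\mathbb E[e^{-Sq}\mid\Xi'=\xi].$$
Taking rational $t,x,y$ and using continuity proves the first claim.

The third-moment identity for $\varphi_{\mathbf 1\{r\ge c\}}(\sqrt q)$, $\Xi'(g)$ and $\Xi'(g')$ is (6), with extra factors $\Xi(r\ge c)$ and $\Xi_\sigma(r\ge c)$, for $q\le4c^2$. Both sides are Laplace transforms in $q$, so it holds for all $q$. Letting $c\downarrow0$ proves (6).

Finally, $L_t$ is nonincreasing in $q$, so $\bar\gamma=\lim_{t\to0}(1-L_t)/t^2$ is nondecreasing. By (6), $\mathbb E\bar\gamma(q)\le\mathbb E_\Lambda\sigma^2$ for all $q$, so $\bar\gamma$ is almost surely bounded. □

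### C.3 Contrasts are Gaussian

Let $w_j=\min(1,1/r_j)$ and $h(z)=f((w_jz_j)_j)$. By (C), $h$ is coherent. By (A), its three-dimensional slices are conditionally Matérn, with inverse length-scales at most $\sigma^{-1/\nu}$. A derivative of order $k\in\{1,2\}$ therefore has conditional standard deviation at most $C\sigma^{1-k/\nu}$. Since $\|\sigma\|_p=O(\sqrt p)$, we get $\|h_{11}\|_p=O(p^{1-1/\nu})$. Lemma 1 gives $c_4=0$.

A *contrast* is a sum $X=\sum_kt_kf(x^k)$ with $x^k\in I^d$ and $\sum_kt_k=0$. For $z\in I^D$, let
$$X(z)=\sum_kt_kf(x^k,w_{d+1}z_1,\dots,w_{d+D}z_D).$$
By (C), $X(z)$ has the law of $X$ given $\lambda$. Each field $z\mapsto f(x^k,w_{d+1}z_1,\dots)$ has the law of $h$ on $I^D$.

We use Chatterjee (2009, Theorem 2.2). Let $\xi$ be standard normal in $\mathbb R^D$ and let $F\in C^2$. Suppose $F(\xi)$ has finite fourth moment, mean $M$ and variance $V>0$. Then its total variation distance from $\mathcal N(M,V)$ is at most $B/V$, where
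$$B=2\sqrt5\,\big(\mathbb E_\xi|\nabla F|^4\;\mathbb E_\xi\|\nabla^2F\|_{\rm op}^4\big)^{1/4}.$$
It follows that
$$\big|\mathbb E_\xi e^{\mathrm iF}-e^{\mathrm iM-V/2}\big|\le2\min(B/V,\sqrt V)\le2B^{1/3},$$
and the outer bound is trivial if $V=0$.

Apply this, given $(f,\lambda)$, to $F(\xi)=X(Z)$, where $Z_i=a\sin\xi_i$ and $a^2=R/D$. Fix $R$ and let $D\to\infty$. Then $\mathbb E|\nabla F|^4=O(a^4D^2)=O(R^2)$, and
$$\mathbb E\|\nabla^2F\|_{\rm op}^4\le8a^8\,\mathbb E\operatorname{tr}\big(\nabla^2X(Z)\big)^4+O(a^4D).$$
In $\mathbb E\operatorname{tr}(\nabla^2h(z))^4$, terms with a repeated index contribute $O(D^3)$. By coherence and continuity, each remaining term tends to $c_4=0$, uniformly for $|z|_\infty\le a$. The triangle inequality for the Schatten 4-norm gives $\mathbb E\operatorname{tr}(\nabla^2X(Z))^4=o(D^4)$. Hence $\mathbb EB\to0$.

These estimates depend on $X$ only through $\sum_k|t_k|$. We may therefore choose $R_n\to\infty$ and $D_n\to\infty$ such that $\mathbb EB\to0$ for every contrast in $I^d$. Write $M_n(X)$ and $V_n(X)$ for the corresponding mean and variance.

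For $X=f(x)-f(y)$ and an independent copy $Z'$ of $Z$, Lemma 6 gives
$$\mathbb E[M_n^2\mid\lambda]=2\,\mathbb E\big[\bar\gamma(q(x,y)+q')-\bar\gamma(q')\mid\lambda\big],\qquad q'=\sum_i\min(r_{d+i},1)^2(Z_i-Z_i')^2 .$$
By the law of large numbers, $q'/R_n$ has a positive limit, so $q'\to\infty$. Since $\bar\gamma$ is monotone and bounded, $M_n\to0$ in probability. This extends to all contrasts by linearity. Therefore
$$\mathbb E\big[e^{-t^2V_n(X)/2}\mid\lambda\big]\longrightarrow\mathbb E\big[e^{\mathrm itX}\mid\lambda\big]\quad\text{in }L^1.\tag{8}$$

Pass to a subsequence that converges almost surely for all rational $t$. The continuity theorem for Laplace transforms shows that, given $\lambda$, $X$ is a scale mixture of centered normals. Such laws are closed under weak limits, so the same holds for every $W_q$.

Fix $q>0$. On an extension of the probability space, take $v\ge0$ with $\mathbb E[e^{-t^2v}\mid\lambda]=\mathbb E[e^{\mathrm itW_q}\mid\lambda]$. By (6) and uniqueness of Laplace transforms,
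$$\mathbb E[\phi(v)\,\Xi(g)\,\Xi(g')]=\mathbb E_\Lambda[\phi(\gamma_\sigma(q))\,\Xi_\sigma(g)\,\Xi_\sigma(g')]$$
for all bounded measurable $\phi$. Taking $g=g'=1$ shows that $v=\gamma_{\hat\sigma}(q)$ for a unique $\hat\sigma$, which is distributed as $\sigma$. Expanding the square and using the identity three times gives
$$\mathbb E\big(\Xi(g)-\Xi_{\hat\sigma}(g)\big)^2=0 .$$
Thus $\Xi=\Xi_{\hat\sigma}$. By injectivity, $\hat\sigma$ is a function of $\Xi$ and does not depend on $q$. We now call it $\sigma$. The labels have their law under $Q$, and $W_q\mid\lambda\sim\mathcal N(0,2\gamma_\sigma(q))$.

For $X=f(x)-f(y)$, equation (8) with $t^2=1$ and $t^2=2$ now gives
$$\mathbb E\big(e^{-V_n(X)/2}-e^{-\gamma_\sigma(q(x,y))}\big)^2\to0 .$$
For a general contrast, $V_n(X)=-\frac12\sum_{k,l}t_kt_lV_n(f(x^k)-f(x^l))$. It therefore converges in probability to
$$V(X)=\sigma^2\sum_{k,l}t_kt_l\,\kappa\big(\sigma^{-2/\nu}q(x^k,x^l)\big).\tag{9}$$
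By (8), given $\lambda$, the contrasts are jointly Gaussian with the covariance of the model.

### C.4 The mean

Let $X=\sum_kt_kf(x^k)$ with $x^k\in I^d$ and arbitrary $\tau=\sum_kt_k$. Define $V(X)$ by (9). Let $z^1,\dots,z^N$ be the indicator vectors of disjoint blocks of $b$ coordinates beyond $d$, and put
$$X_l=\sum_kt_kf(x^k+z^l),\qquad A=\frac1N\sum_lf(z^l).$$
By (C),
$$\mathbb E[e^{\mathrm iX}\mid\lambda]=\mathbb E\Big[e^{\mathrm i\tau A}\,\frac1N\sum_le^{\mathrm i(X_l-\tau A)}\Bigm|\lambda\Big].$$
The $X_l-\tau A$ are contrasts, so their joint conditional law is that of the model with $m=0$. In that model the pairs $(X_l,f(z^l))$ become conditionally independent as $b\to\infty$, because $\kappa(\infty)=0$. Letting $b\to\infty$ and then $N\to\infty$, the inner average tends to $e^{-V(X)/2}$ in $L^1$.

The same variables $A$ serve for all $X$ supported in $I^d$. Hence
$$\mathbb E[e^{\mathrm iX}\mid\lambda]=\beta_\tau\,e^{-V(X)/2},$$
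where $\beta_\tau$ depends on $X$ only through $\tau$. Taking $X=\tau f(0)$ shows that $\beta_\tau$ is a symmetric function of $\lambda$. By the Hewitt–Savage law it is a function of $\Xi$, and so of $\sigma$. Under $Q$ the same formula holds with $\beta^\circ_\tau=\mathbb E_\Lambda[e^{\mathrm i\tau m}\mid\sigma]$.

By continuity, the formula also holds at label-dependent points. On $\{r_1\ge c\}$, apply it to
$$X=\tau f(0)+t\big(f(ce_1/r_1)-f(-ce_1/r_1)\big).$$
This variable belongs to a single line, so (A) gives, for every $t$,
$$\mathbb E\Big[(\beta_\tau-\beta_\tau^\circ)\,e^{-\tau^2\sigma^2/2}\,\Xi_\sigma(r\ge c)\,e^{-t^2\gamma_\sigma(4c^2)}\Big]=0 .$$
Uniqueness of Laplace transforms and strict monotonicity in $\sigma$ give $\beta_\tau=\beta_\tau^\circ$ almost surely on $\{\Xi_\sigma(r\ge c)>0\}$. Let $c\downarrow0$.

The pair $(\lambda,f)$ therefore has the same law under $P$ and $Q$. Conditioning on $s_1,\dots,s_d$ gives $P_s=Q_s$ for every search space. □
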